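\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\rms}{rms}

\title{CS-MPC Revisited: A Second-Moment Proof of Finite-Sample Safety and Stability on a Certified Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nakka's finite-sample safety and stability theorem for contraction-certified sampling-based model predictive control (CS-MPC). As in that theorem, the inputs lie in a compact convex set, the state stays where the tracking feedback contracts, the mean rollout weight is at least $q_{\min}$, the deviation from the feedback obeys a small-gain bound, and the prediction errors have bounded conditional moments. For safety, the mission starts safe and every applied input passes a barrier test with conditionally valid quantile regions. The original proof extracts the mean-square sampling error from tail bounds. We bound it directly, using a classical ratio identity and the additivity of variance. This recovers every conclusion with the original constants and removes the minimum sample budget. It also lowers the sampling term to $4u_{\max}^2/(N_fq_{\min})$ for $N_f$ free rollouts with inputs of norm at most $u_{\max}$. A scalar example attains this term to within a factor of $12$.
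\end{abstract}

\section{Introduction}

Rovers, aerial robots, and small-body landers often have to follow a planned trajectory under uncertain dynamics while optimizing costs that have no useful gradient. Model predictive path integral (MPPI) control~\cite{williams} does this by averaging sampled inputs with exponential weights. CS-MPC, introduced by Nakka~\cite{nakka}, closes each rollout with a contracting feedback and checks the averaged input against a discrete-time control barrier function (DCBF). Its main guarantee~\cite[Theorem~1]{nakka} bounds the mean-square tracking error and the probability of a barrier violation when the number of rollouts is finite.

Most of the work in the proof of that theorem goes into the averaged input, which is a ratio with a random denominator. Hoeffding's inequality is applied to the denominator and to each coordinate of the numerator. A union bound combines these estimates into a good event, and a minimum sample budget keeps the denominator away from zero on this event. The resulting tail bound is then converted into a second moment by treating the bad event separately. Only this second moment is used afterwards.

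In this work, we bound the second moment directly. The averaged input is a convex combination of admissible inputs, so it is bounded for every realization of the samples. We can therefore use it as a coefficient and write its error over the \emph{expected} denominator. What remains are two centered sums, whose variances are immediate. This has three consequences:
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item We prove all of~\cite[Theorem~1]{nakka}, under its hypotheses and with its constants, without a concentration inequality or a good event for the samples.
\item Under the same hypotheses, the theorem holds for every number $N_f\geq1$ of free rollouts, with the smaller sampling term $4u_{\max}^2/(N_fq_{\min})$. Here $u_{\max}$ bounds the input norm and $q_{\min}$ is a lower bound on the mean weight.
\item On a scalar instance of CS-MPC, the resulting one-step bound is within a factor of $12$ of the true tracking error.
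\end{enumerate}

\subsection{Related Work}

Finite-sample bounds for path integral control were obtained from the Hoeffding and Chebyshev inequalities in~\cite{yoon2022}. Yoon and Kim~\cite{yoonkim} combine a good-event argument with contraction theory~\cite{lohmiller} to prove localized stability in the mean, and the concentration lemma of~\cite{nakka} has the same structure as their Lemma~2. Lei, Ne\v{s}i\'c, and Pu~\cite{lei} bound the sampling error with high probability in terms of a $\chi^2$ divergence and deduce practical recurrence. Fiedler and Borghi~\cite[Proposition~5]{fiedler} give a tail bound that scales with the inverse of the mean weight, and they apply it to MPPI as an optimizer. The results of~\cite{yoon2022,yoonkim,lei,fiedler} concern other controllers and other conclusions. The only earlier proof of the CS-MPC theorem known to us is the one in~\cite{nakka}.

The ratio identity that we use is not new. It is the standard treatment of the normalization step of a particle filter~\cite{crisan}, and it gives the mean-square bound for self-normalized importance sampling of Agapiou et al.~\cite[Theorem~2.1]{agapiou}. Lemma~\ref{lem:mse} adapts that bound to vector inputs and to the deterministic anchor rollouts of CS-MPC, and we prove it in full. Our contribution is to show that this calculation replaces the whole concentration analysis behind the CS-MPC theorem and strengthens the result.

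The remaining steps were already short. We keep from~\cite{nakka} the comparison of the executed input with the feedback input, and the union bound over time for safety. The barrier condition comes from~\cite{agrawal}, and a related passage from one-step to finite-horizon safety appears in~\cite{mestres}.

\subsubsection*{Organization}
Sections~\ref{sec:problem} and~\ref{sec:prelim} recall the system and the controller. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:compare} compares the two proofs and gives the scalar example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:problem}

In this section, we recall the model of~\cite{nakka}. For $k=0,\ldots,N-1$, the state $x_k\in\R^n$ evolves under the executed input $u_k^\star\in\mathcal U$ as
\begin{equation}
x_{k+1}=f(x_k,u_k^\star)+d_k.
\label{eq:dyn}
\end{equation}
The nominal model $f$ is continuously differentiable. The set $\mathcal U\subset\R^m$ is nonempty, compact, and convex, and $u_{\max}:=\max_{u\in\mathcal U}\|u\|_2$. The prediction error $d_k$ collects the effect of an unknown mission parameter, the actuator error, and the process noise. It may be biased, input-dependent, and correlated in time.

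A reference with $\xb_{k+1}=f(\xb_k,\ub_k)$ is fixed offline, together with gains $K_k$ and metrics satisfying $0\prec\underline mI\preceq M_k\preceq\overline mI$. As in~\cite{nakka}, the trajectories stay in one coordinate chart, so state differences are ordinary differences. With $\|v\|_M^2:=v^\top Mv$, we put
\[
e_k:=x_k-\xb_k,\qquad \V_k:=\|e_k\|_{M_k}^2.
\]
Safety at the sampling instant $t_k$ means $h(x_k,t_k)\geq0$ for a given barrier field $h$.

\begin{problem}[Finite-Sample Certification]
For system~\eqref{eq:dyn} under CS-MPC with finitely many rollouts, bound $\E[\V_k]$ and the probability that $h$ becomes negative at some sampling instant.
\end{problem}

\section{Preliminaries}
\label{sec:prelim}

In this section, we collect the properties of the controller and of its certificate that enter the proof.

\subsection{Information Structure}

Let $\mathcal F_k\subseteq\mathcal H_k\subseteq\mathcal F_{k+1}$ be the information available before and after sampling at step $k$. The state $x_k$ is $\mathcal F_k$-measurable and $u_k^\star$ is $\mathcal H_k$-measurable. All assumptions below hold almost surely at every step, with deterministic constants. For a random scalar or vector $X$, we write
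\[
\rms_k(X):=\bigl(\E[\|X\|_2^2\mid\mathcal F_k]\bigr)^{1/2}.
\]
This conditional $L^2$ norm obeys the triangle inequality.

\subsection{Contraction Certificate}

The nominal closed-loop map is $F_k(x):=f(x,\ub_k-K_k(x-\xb_k))$, so that $F_k(\xb_k)=\xb_{k+1}$. The feedback input at the current state is $u_k^{\mathrm{fb}}:=\ub_k-K_ke_k$.

\begin{assumption}[Certified domain]
\label{ass:contraction}
The state stays in the certified domain $\mathcal X$, and $u_k^{\mathrm{fb}}\in\mathcal U$. There are $\beta\in(0,1)$ and $L\geq0$ such that, for all $u,v\in\mathcal U$,
\begin{align}
\|F_k(x_k)-\xb_{k+1}\|_{M_{k+1}}&\leq\sqrt{\beta\V_k},
\label{eq:contract}\\
\|f(x_k,u)-f(x_k,v)\|_{M_{k+1}}&\leq L\|u-v\|_2.
\label{eq:lip}
\end{align}
\end{assumption}

\begin{remark}[Relation to the offline test]
Both inequalities are among the hypotheses of~\cite[Theorem~1]{nakka}, where $L$ is written $L_u^M$. For completeness, we recall why the offline test of~\cite{nakka} gives~\eqref{eq:contract}. Let $\Phi_k:=DF_k(\xb_k)$. The test takes bounds $\Phi_k^\top M_{k+1}\Phi_k\preceq\beta_k^{\mathrm{ref}}M_k$ and $\|DF_k-\Phi_k\|_2\leq\Delta_k$ on $\mathcal X$, and requires
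\[
\beta_k^{\mathrm{ref}}+\frac{\lambda_{\max}(M_{k+1})}{\lambda_{\min}(M_k)}
\bigl(2\|\Phi_k\|_2\Delta_k+\Delta_k^2\bigr)\leq\beta.
\]
Expanding the square in $\|\Phi_kv+(DF_k-\Phi_k)v\|_{M_{k+1}}^2$ then gives $\|DF_kv\|_{M_{k+1}}^2\leq\beta\|v\|_{M_k}^2$ on $\mathcal X$. The geodesic from $\xb_k$ to $x_k$ is a segment, which~\cite{nakka} requires to lie in $\mathcal X$. Hence~\eqref{eq:contract} follows from $F_k(x_k)-\xb_{k+1}=\int_0^1DF_k(\xb_k+te_k)e_k\,dt$.
\end{remark}

\subsection{The CS-MPC Update}

At step $k$, the controller simulates $N_s=N_f+3$ rollouts from $x_k$. The mean, feedback, and backup anchors are $\mathcal F_k$-measurable. The other $N_f$ rollouts, called free, are independent and identically distributed given $\mathcal F_k$. Rollout $b$ has a first input $u_k^{(b)}\in\mathcal U$, a cost $J_k^{(b)}\geq0$, and a weight $q_k^{(b)}:=\exp(-J_k^{(b)}/\gamma)\in(0,1]$, where $\gamma>0$ is the temperature. Summing over all rollouts except the backup, let
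\[
S_k:=\sum_bq_k^{(b)}u_k^{(b)},\qquad T_k:=\sum_bq_k^{(b)},
\]
and let $\bar S_k$ and $\bar T_k$ be their expectations given $\mathcal F_k$. The weighted input and the population input of~\cite{nakka} are
\[
\widehat u_k:=S_k/T_k,\qquad u_k^\circ:=\bar S_k/\bar T_k.
\]

For a risk $\delta_k\in(0,1)$, the controller has a quantile region $\mathcal E_k(u;\delta_k)$ for the prediction error. Given $\alpha\in(0,1]$, an input $u$ passes the DCBF test if
\begin{equation}
h(f(x_k,u)+d,t_{k+1})\geq(1-\alpha)h(x_k,t_k)
\label{eq:test}
\end{equation}
for every $d\in\mathcal E_k(u;\delta_k)\cup\{0\}$. If $\widehat u_k$ passes, then $u_k^\star=\widehat u_k$. Otherwise, $u_k^\star$ is a sampled or backup input in $\mathcal U$.

\section{Finite-Sample Tracking and Safety of the Executed Input}
\label{sec:main}

In this section, we bound the sampling error $\xi_k:=\|\widehat u_k-u_k^\circ\|_2$ in mean square and insert the bound into the closed loop.

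\subsection{Mean-Square Error of the Weighted Input}

\begin{assumption}[Mean weight]
\label{ass:weight}
For a free rollout $b$, we have $Z_k:=\E[q_k^{(b)}\mid\mathcal F_k]\geq q_{\min}>0$.
\end{assumption}

The following lemma is the only fact about sampling that the theorem needs.

\begin{lemma}[Sampling error]
\label{lem:mse}
Under Assumption~\ref{ass:weight}, for every $N_f\geq1$,
\[
\rms_k(\xi_k)\leq\varepsilon_0:=\frac{2u_{\max}}{\sqrt{N_fq_{\min}}}.
\]
\end{lemma}

\begin{IEEEproof}
Since $S_k=T_k\widehat u_k$ and $\bar S_k=\bar T_ku_k^\circ$,
\begin{equation}
\bar T_k(\widehat u_k-u_k^\circ)=(S_k-\bar S_k)-(T_k-\bar T_k)\widehat u_k.
\label{eq:identity}
\end{equation}
The anchors cancel in both centered sums, and the conditional variances of the free terms add. Since $q^2\leq q$ on $(0,1]$, this gives
\[
\rms_k(S_k-\bar S_k)^2\leq u_{\max}^2N_fZ_k,\quad
\rms_k(T_k-\bar T_k)^2\leq N_fZ_k.
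\]
By convexity $\|\widehat u_k\|_2\leq u_{\max}$, so~\eqref{eq:identity} yields $\bar T_k\rms_k(\xi_k)\leq2u_{\max}\sqrt{N_fZ_k}$. Divide by $\bar T_k\geq N_fZ_k$ and use $Z_k\geq q_{\min}$.
\end{IEEEproof}

\subsection{Closed-Loop Stability and Safety}

The next two assumptions are those of~\cite{nakka}, required here only along the executed trajectory.

\begin{assumption}[Deviation from the feedback]
\label{ass:deviation}
There are $\kappa_\pi,b_\pi,b_{\mathrm{alt}}\geq0$ such that $\|u_k^\circ-u_k^{\mathrm{fb}}\|_2\leq\kappa_\pi\|e_k\|_2+b_\pi$, and such that $\|u_k^\star-u_k^{\mathrm{fb}}\|_2\leq b_{\mathrm{alt}}$ whenever $\widehat u_k$ fails~\eqref{eq:test}.
\end{assumption}

\begin{assumption}[Prediction-error moments]
\label{ass:moments}
Given $\mathcal H_k$, the error $d_k$ has a mean $\bar d_k$ and a covariance $\Sigma_k$ with $\|\bar d_k\|_{M_{k+1}}\leq\mu_{d,k}$ and $\operatorname{tr}(M_{k+1}\Sigma_k)\leq\sigma_{d,k}^2$.
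\end{assumption}

Set $b_\star:=\max\{b_\pi,b_{\mathrm{alt}}\}$ and $\rho_{\mathrm{cl}}:=\sqrt\beta+L\kappa_\pi/\sqrt{\underline m}$. For $\eta_s\in(0,1)$, the sampling term of~\cite{nakka} is
\begin{equation}
\begin{aligned}
\varepsilon_{\mathrm{samp}}^2:={}&\frac{4u_{\max}^2}{q_{\min}^2}
\Bigl(\sqrt{2m}+\frac1{\sqrt2}\Bigr)^2\frac{\log(4m/\eta_s)}{N_f}\\
&+\eta_s\operatorname{diam}(\mathcal U)^2.
\end{aligned}
\label{eq:old}
\end{equation}
In the following theorem, part~(b) with $\varepsilon=\varepsilon_{\mathrm{samp}}$ and part~(c) are the conclusions of~\cite[Theorem~1]{nakka}. That theorem also assumes $N_f\geq\lceil2q_{\min}^{-2}\log(4/\eta_s)\rceil$, which we do not need.

\begin{theorem}[Safety and stability for every sample budget]
\label{thm:main}
Suppose that Assumptions~\ref{ass:contraction}--\ref{ass:moments} hold and $N_f\geq1$.

\emph{(a) One-step bound.} At every step,
\begin{equation}
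\E[\V_{k+1}\mid\mathcal F_k]\leq
\bigl(\rho_{\mathrm{cl}}\sqrt{\V_k}+Lb_\star+L\varepsilon_0+\mu_{d,k}\bigr)^2+\sigma_{d,k}^2.
\label{eq:onestep}
\end{equation}

\emph{(b) Stability.} Suppose that $\rho_{\mathrm{cl}}<1$, and take $\eta_u,\eta_b,\eta_d>0$ with $\beta_{\mathrm{fs}}:=(1+\eta_d)(1+\eta_u)\rho_{\mathrm{cl}}^2<1$. Let $\varepsilon$ be either $\varepsilon_0$, or $\varepsilon_{\mathrm{samp}}$ for any $\eta_s\in(0,1)$. With $P:=(1+\eta_d)(1+\eta_u^{-1})$, define
\begin{align*}
c_{\mathrm{alg}}&:=PL^2\bigl((1+\eta_b)b_\star^2+(1+\eta_b^{-1})\varepsilon^2\bigr),\\
c_{d,k}&:=(1+\eta_d^{-1})\mu_{d,k}^2+\sigma_{d,k}^2,\\
R_k&:=\textstyle\sum_{j=0}^{k-1}\beta_{\mathrm{fs}}^{k-1-j}(c_{\mathrm{alg}}+c_{d,j}).
\end{align*}
Then
\begin{align}
\E[\V_{k+1}\mid\mathcal F_k]&\leq\beta_{\mathrm{fs}}\V_k+c_{\mathrm{alg}}+c_{d,k},
\label{eq:drift}\\
\E[\V_k]&\leq\beta_{\mathrm{fs}}^k\E[\V_0]+R_k,
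\label{eq:metric}\\
\E[\|e_k\|_2^2]&\leq\frac{\overline m}{\underline m}\beta_{\mathrm{fs}}^k\E[\|e_0\|_2^2]+\frac{R_k}{\underline m}.
\label{eq:euclid}
\end{align}
If $c_{d,j}\leq\overline c_d$ for all $j$, then also
\begin{equation}
\E[\V_k]\leq\beta_{\mathrm{fs}}^k\E[\V_0]
+(c_{\mathrm{alg}}+\overline c_d)\frac{1-\beta_{\mathrm{fs}}^k}{1-\beta_{\mathrm{fs}}}.
\label{eq:uniform}
\end{equation}

\emph{(c) Safety.} Suppose that $h(x_0,t_0)\geq0$, that every executed input passes~\eqref{eq:test}, that $\Pr(d_k\in\mathcal E_k(u_k^\star;\delta_k)\mid\mathcal H_k)\geq1-\delta_k$ at every step, and that $\sum_{k=0}^{N-1}\delta_k\leq\delta_{\mathrm{mis}}$. Then
\[
\Pr\bigl(h(x_k,t_k)\geq0,\ k=0,\ldots,N\bigr)\geq1-\delta_{\mathrm{mis}}.
\]
\end{theorem}

\begin{IEEEproof}
(a) Whether or not $\widehat u_k$ passes the test, Assumption~\ref{ass:deviation} gives $\|u_k^\star-u_k^{\mathrm{fb}}\|_2\leq\kappa_\pi\sqrt{\V_k/\underline m}+b_\star+\xi_k$. Given $\mathcal H_k$, the error $e_{k+1}$ has covariance $\Sigma_k$ and mean
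\[
g_k=\bigl[F_k(x_k)-\xb_{k+1}\bigr]+\bigl[f(x_k,u_k^\star)-f(x_k,u_k^{\mathrm{fb}})\bigr]+\bar d_k.
\]
By~\eqref{eq:contract}, \eqref{eq:lip}, and Assumption~\ref{ass:moments}, $\|g_k\|_{M_{k+1}}\leq a_k+L\xi_k$, where $a_k:=\rho_{\mathrm{cl}}\sqrt{\V_k}+Lb_\star+\mu_{d,k}$ is $\mathcal F_k$-measurable. Hence
\begin{align*}
\E[\V_{k+1}\mid\mathcal H_k]
&=\|g_k\|_{M_{k+1}}^2+\operatorname{tr}(M_{k+1}\Sigma_k)\\
&\leq(a_k+L\xi_k)^2+\sigma_{d,k}^2.
\end{align*}
Lemma~\ref{lem:mse} gives $\rms_k(a_k+L\xi_k)\leq a_k+L\varepsilon_0$, so conditioning on $\mathcal F_k$ proves~\eqref{eq:onestep}.

(b) Since $m\geq1$ and $q_{\min}\leq1$, definition~\eqref{eq:old} gives $\varepsilon_{\mathrm{samp}}^2\geq\frac92(\log4)\varepsilon_0^2$. Thus $\varepsilon\geq\varepsilon_0$ for either choice. By the Cauchy--Schwarz inequality, $(\sum_iy_i)^2\leq\sum_ip_iy_i^2$ for positive $p_i$ with $\sum_ip_i^{-1}=1$. Apply this to the four terms in the square in~\eqref{eq:onestep}, with the weights
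\[
(1+\eta_d)(1+\eta_u),\ \ P(1+\eta_b),\ \ P(1+\eta_b^{-1}),\ \ 1+\eta_d^{-1}.
\]
Their reciprocals sum to one because $(1+\eta)^{-1}+(1+\eta^{-1})^{-1}=1$. This proves~\eqref{eq:drift}. Taking expectations and iterating gives~\eqref{eq:metric}. The bounds on $M_k$ then give~\eqref{eq:euclid}, and the geometric sum gives~\eqref{eq:uniform}.

(c) If $h(x_k,t_k)\geq0$ and $d_k\in\mathcal E_k(u_k^\star;\delta_k)$, then $h(x_{k+1},t_{k+1})\geq0$ by~\eqref{eq:test}. A first violation at step $k+1$ therefore has probability at most $\delta_k$. Summing over $k$ completes the proof.
\end{IEEEproof}

\begin{remark}[Scope]
The certified domain and the conditional coverage are hypotheses here, as they are in~\cite{nakka}. The backup assumption of~\cite{nakka} serves to make a passing input available, so it is covered by the requirement in~(c) that every executed input passes. If all averaged inputs lie within a distance $r_u$ of an $\mathcal F_k$-measurable point, then subtracting this point leaves $\xi_k$ unchanged, and $r_u$ may replace $u_{\max}$ in $\varepsilon_0$.
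\end{remark}

\section{Comparison and Sharpness of the Bounds}
\label{sec:compare}

In this section, we identify the steps that have been removed and check how much the shorter argument loses. Nothing here is needed for Theorem~\ref{thm:main}.

\subsection{Comparison With the Original Proof}

In our notation, the identity used in~\cite{nakka} is
\[
T_k(\widehat u_k-u_k^\circ)=(S_k-\bar S_k)-(T_k-\bar T_k)u_k^\circ.
\]
It requires a division by the random sum $T_k$, which can be far below its mean. The good event and the minimum sample budget are there to justify this division. Identity~\eqref{eq:identity} exchanges the sampled and population quantities, so we divide by $\bar T_k$, which Assumption~\ref{ass:weight} bounds from below. Table~\ref{tab:compare} lists the steps that disappear. The sampling term improves as well, since~\eqref{eq:old} gives
\[
\varepsilon_{\mathrm{samp}}^2\geq\frac{2m\log(4m/\eta_s)}{q_{\min}}\,\varepsilon_0^2.
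\]
The terms due to avoidance maneuvers and prediction errors are unchanged.

\begin{table}[t]
\centering
\caption{Treatment of the sampling error in the two proofs.}
\label{tab:compare}
\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{nakka} & This proof\\
\midrule
Probabilistic tool & Hoeffding, $m+1$ times & Variances add\\
Coordinates & Union bound & Not separated\\
Random denominator & Bounded on a good event & Absent\\
Second moment & Split over two events & Direct\\
Failure probability & Parameter $\eta_s$ & Absent\\
Sample budget & $N_f\geq2q_{\min}^{-2}\log(4/\eta_s)$ & $N_f\geq1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example: A Scalar System With an Indicator Cost}

Take $f(x,u)=u$ on $\mathcal X=\R$ with $\mathcal U=[-1,1]$, the zero reference, $K_k=0$, $M_k=1$, $x_0=0$, and $d_k=0$. The mission and the rollouts last one step, and $h\equiv1$, so $x_1=\widehat u_0$. The warm start is zero, so both averaged anchors have input $0$. Each free input is a centered Gaussian projected onto $\mathcal U$, with the variance chosen so that it equals $\pm1$ with total probability $p\in(0,1)$. We use $\gamma=10$ and
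\[
J=u^2+C\,\mathbf 1_{\{|u|<1\}},\qquad C>0,
\]
which consists of a terminal cost and an indicator stage cost, as allowed in~\cite{nakka}. By symmetry, $u_0^\circ=0$. The assumptions hold with any $\beta\in(0,1)$, $L=1$, $q_{\min}=Z_0$, and $\kappa_\pi=b_\star=\mu_{d,0}=\sigma_{d,0}=0$. The following proposition shows that the dependence on $N_fq_{\min}$ in~\eqref{eq:onestep} cannot be improved in general.

\begin{proposition}[Sharpness up to a constant]
In this example, if $N_fp\geq1$ and $C$ is sufficiently large, then
\[
\frac1{3N_fq_{\min}}\leq\E[\V_1]\leq\frac4{N_fq_{\min}}.
\]
\end{proposition}

\begin{IEEEproof}
The upper bound is~\eqref{eq:onestep}. Let $\nu$ count the free inputs equal to $\pm1$, so that $\E[\nu]=N_fp$ and $\Pr(\nu\geq1)\geq1-e^{-1}$. As $C\to\infty$, we have $q_{\min}\to pe^{-1/10}$, and on $\{\nu\geq1\}$ the input $\widehat u_0$ tends to the average of $\nu$ independent symmetric signs. Fatou's lemma and the Cauchy--Schwarz inequality give
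\[
\liminf_{C\to\infty}\E[\V_1]\geq\E\bigl[\nu^{-1}\mathbf 1_{\{\nu\geq1\}}\bigr]
\geq\frac{\Pr(\nu\geq1)^2}{N_fp}.
\]
The lower bound follows because $e^{-1/10}(1-e^{-1})^2>0.36>1/3$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The CS-MPC theorem depends on the sampling error only through its conditional second moment. Writing that error over the expected denominator reduces its analysis to the variances of two sums. Under the hypotheses of~\cite{nakka}, this proves the full theorem for every positive number of free rollouts, with a sampling term whose order $1/(N_fq_{\min})$ is attained by a scalar example.

\end{document}
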